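# The price of a nonnegative kernel in density estimation on the circle

Claude

*Autonomous unpublished manuscript*

## Abstract

For a non-uniform square integrable density $f$ on the circle and a sample size $n$, we divide the smallest mean integrated square error (MISE) of a nonnegative kernel by the smallest MISE of a real kernel of any order. Both kernels may depend on $f$ and $n$. We determine the supremum of this ratio over four classes of densities, up to constant factors. It is $n^{1/5}$ for a bounded number of inflection points, $n^{1/3}$ for a bounded number of modes, $n(\log\log n/\log n)^2$ under a fixed bound $\int f^2\le B$ with $B\ge2$, and $n$ without restriction. The third result rests on a structure theorem for nonnegative functions with few large Fourier coefficients. It has linear growth where Chang's lemma has quadratic growth.

## 1 Introduction

Let $\Theta_1,\dots,\Theta_n\in[-\pi,\pi)$ be independent observations with a square integrable density $f$. A kernel $K$ gives the estimator
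$$\hat f_K(\theta)=\frac1n\sum_{i=1}^nK(\theta-\Theta_i).$$
A nonnegative kernel has order at most two, so a higher-order kernel must take negative values. We ask how much can be gained by allowing them.

Following Di Marzio et al. (2011), Tsuruta and Sagae (2016) constructed circular kernels of order $p$, whose MISE is $O(n^{-2p/(2p+1)})$ at a smooth density. Tsuruta (2026) treated kernels of infinite order. In the simulation of Tsuruta and Sagae, the fourth-order estimators beat the von Mises estimator at moderate and large $n$, but not always at $n=50$. On the line, Marron and Wand (1992) found from exact calculations for normal mixtures that the sample size needed for a real gain depends strongly on the density.

These results concern a fixed density. If $f$ is non-uniform and $f''$ is square integrable, the gain is $O(n^{1/5})$, with a constant depending on $f$. This does not say how large the gain can be at a given $n$ when $f$ is unknown. Watson and Leadbetter (1963) found the best unrestricted kernel, but there is no similar formula for the best nonnegative kernel. We know of no earlier sharp comparison of the two that is uniform in $f$.

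Section 2 gives such comparisons. The classical order $n^{1/5}$ is uniform over $C^2$ densities with a bounded number of inflection points. It fails for unimodal $C^1$ densities, where the exact order is $n^{1/3}$. In both cases the von Mises kernel attains the upper bound. Our main result is that, for all $n\ge3$ and $B\ge2$, the largest gain under $\int f^2\le B$ is within absolute constants of
$$n\,\min\Big\{1,\ \frac{\log(B\log n)}{\log n}\Big\}^2 .$$
Section 3 describes the extremal densities.

All risks compared here are oracle risks, and the extremal densities depend on $n$. We do not optimize constants. Nonlinear estimators, such as the multiplicative estimator of Terrell and Scott (1980), are outside the comparison.

## 2 Properties of the gain

Densities, integrals and norms refer to the measure $d\theta/2\pi$, unless a differential is written. Thus the uniform density is $1$. Put $R(g)=\int g^2=\|g\|^2$ and $e_k(\theta)=e^{ik\theta}$. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

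A *kernel* is a real function $K$ with $\int K=1$ and $R(K)<\infty$. It need not be symmetric. Write $c_k=\int fe_{-k}$, $w_k=|c_k|$ and $\lambda_k=\int Ke_{-k}$. Parseval's identity gives
$$\mathrm{MISE}_n(f,K)=\|K*f-f\|^2+\frac1n\sum_{k\ne0}|\lambda_k|^2(1-w_k^2).\tag{1}$$

**Definition 1.** *(Gain)* For a non-uniform density $f$ with $R(f)<\infty$, let
$$M_n^*(f)=\inf_K\mathrm{MISE}_n(f,K),\qquad M_n^+(f)=\inf_{K\ge0}\mathrm{MISE}_n(f,K),\qquad \mathcal G_n(f)=\frac{M_n^+(f)}{M_n^*(f)}.$$

Suprema of $\mathcal G_n$ are always taken over such densities. Termwise minimization of (1) gives the Watson–Leadbetter risk
$$M_n^*(f)=\sum_{k\ne0}\frac{w_k^2(1-w_k^2)}{1+(n-1)w_k^2}>0 .$$

**Lemma 1.** *Put $N_n(f)=\sum_{k\ne0}\min(nw_k^2,1)$. For $n\ge2$,*
$$N_n(f)/32\le nM_n^*(f)\le N_n(f).$$

The proof is in Appendix-A.

So $M_n^*$ only counts the large coefficients. We shall see that $M_n^+$ also depends on the additive relations among their frequencies.

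**Definition 2.** *(Dissociated frequencies)* A list of integers $\gamma_1,\dots,\gamma_s$ is *$q$-dissociated* if $\sum y_i\gamma_i=0$, with integers $|y_i|\le q$, forces $y=0$. *Dissociated* means $1$-dissociated. For a finite set $G$, let $\dim G$ be the largest size of a dissociated subset. For a finite set $\Delta$, let $\langle\Delta\rangle$ be the set of sums $\sum_{\beta\in\Delta}y_\beta\beta$ with $y_\beta\in\{-1,0,1\}$.

The next two lemmas are variants of known facts. The exchange argument in Lemma 2(i) is of the kind used by Eisenbrand and Shmonin (2006). Lemma 3 follows the random extraction method of Pisier (1983), in the form used for $q>1$ by Hare and Yang (2019).

**Lemma 2.**

*(i) Let $1\le q\le4$ and $0<D\le s$. Suppose that every $q$-dissociated sublist of $\gamma_1,\dots,\gamma_s$ has length at most $D$. Then $\sum x_i\gamma_i$ takes at most $q^s(7s/D)^{2D}$ values for $x\in\{0,\dots,q\}^s$.*

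*(ii) Let $D\ge1$, $\dim G\le D$ and $0<\varepsilon\le1/2$. There is a nonempty set $P\subset\mathbb Z$ with $|P|\le\varepsilon^{-CD}$ and $|(P+\gamma)\setminus P|\le\varepsilon|P|$ for all $\gamma\in G$.*

**Lemma 3.** *Let $s\ge40$. Draw $\gamma_1,\dots,\gamma_s$ independently from a mixture of uniform distributions on dissociated sets of size $400s$. With probability at least $1/2$, the list has a $4$-dissociated sublist of length greater than $s/200$.*

Both proofs are in Appendix-B.

For Lemmas 4 and 5 and Theorem 1, we fix real numbers $N\ge3$ and $r\ge1$, a density $f$, and a set $\Gamma\subset\mathbb Z$ such that
$$0\in\Gamma=-\Gamma,\qquad|\Gamma|\le N,\qquad\tau:=\Big(\sum_{k\notin\Gamma}w_k^2\Big)^{1/2}\le2^{-3r-2}.\tag{2}$$
For $S\subset\Gamma$, write $w(S)=\sum_{z\in S}w_z$ and
$$W_S(\gamma,\Delta)=w\big(\{z\in S:\ z\ne\gamma,\ z-\gamma\in\langle\Delta\rangle\}\big).$$

Lemma 4 shows that positivity of $f$ forces additive relations. It is a Riesz product argument, related to the use of sum-free sets over $\mathbb F_2$ by Crowston et al. (2010).

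**Lemma 4.** *Let $\beta_1,\dots,\beta_d\in\Gamma$ be dissociated. Suppose that, for each $j$, $w_{\beta_j}\ge1/r$ and $W_\Gamma(\beta_j,\{\beta_1,\dots,\beta_{j-1}\})<w_{\beta_j}/2$. Then $\sum_jw_{\beta_j}\le3$ and $d\le3r$.*

Lemma 5 shows that a small set cannot carry many independent relations. It is a weighted block version of the bound of Shkredov and Yekhanin (2011) for the dimension of a set of popular differences.

**Lemma 5.** *Fix $S\subset\Gamma$, and put $\mathcal L(\Delta)=\{\gamma\in S:W_S(\gamma,\Delta)\ge w_\gamma/2\}$. If $\Delta_1,\dots,\Delta_T$ are disjoint sets with a $4$-dissociated union, then*
$$\sum_{i=1}^Tw(\mathcal L(\Delta_i))\le5\,w(S)\log N .$$

Both proofs are in Appendix-C.

Combining these lemmas produces a good nonnegative kernel.

**Theorem 1.** *(Structure)* *Under (2), there is a symmetric kernel $K$ with*
$$0\le K\le N^{Cr}\qquad\text{and}\qquad\|K*f-f\|^2\le\frac{CN}{r^2}+\tau^2 .$$

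The proof is in Appendix-D.

Chang's lemma (Chang, 2002) bounds the dimension of $\{k:w_k\ge1/r\}$ by $Cr^2\log(1+R(f))$. The proof of Theorem 1 shows that dimension $Cr\log N$ suffices after frequencies of total energy $CN/r^2$ are discarded. This linear dependence on $r$ gives the exponent $2$ in Theorem 2. The closest result known to us is that of Sanyal (2019): a Boolean function on $\mathbb F_2^d$ with $N$ nonzero coefficients has Fourier dimension $O(\sqrt N\log N)$. That result requires a two-valued function and exact sparsity.

**Theorem 2.** *(Gain without shape conditions)* *For all $n\ge3$ and $B\ge2$,*
$$c\,n\min\Big\{1,\frac{\log(B\log n)}{\log n}\Big\}^2\ \le\ \sup_{R(f)\le B}\mathcal G_n(f)\ \le\ C\,n\min\Big\{1,\frac{\log(B\log n)}{\log n}\Big\}^2 .$$
*Over all square integrable densities, $cn\le\sup_f\mathcal G_n(f)\le32n$. The lower bounds hold already for trigonometric polynomials.*

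The proof is in Appendix-E.

Theorems 1 and 2 hold on a torus of any dimension, with the same constants. The upper bounds use only that the frequencies form a torsion-free group. For the lower bound, let $f$ depend on one coordinate; averaging $K$ over the others does not increase (1).

We next impose a shape condition. For $\nu\in\{1,2\}$, let $\mathcal F_{\nu,m}$ consist of the non-uniform $C^\nu$ densities for which $f^{(\nu)}$ changes sign at most $2m$ times around the circle. So $\nu=1$ allows $m$ modes, and $\nu=2$ allows $2m$ inflection points. Let $K_\kappa(\theta)=e^{\kappa\cos\theta}/I_0(\kappa)$ be the von Mises kernel.

**Theorem 3.** *(Gain under shape conditions)* *Let $\nu\in\{1,2\}$, $n\ge2$ and $1\le m\le n$. Every $f\in\mathcal F_{\nu,m}$ satisfies*
$$\inf_{\kappa\ge0}\mathrm{MISE}_n(f,K_\kappa)\le C\,m^{2\nu/(2\nu+1)}\,n^{1/(2\nu+1)}\,M_n^*(f).$$
*Conversely, $\sup_{f\in\mathcal F_{\nu,1}}\mathcal G_n(f)\ge c\,n^{1/(2\nu+1)}$.*

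The proof is in Appendix-F. No bound on the height or the derivatives of $f$ is assumed.

## 3 Examples

Let $F_V(\theta)=\sum_{|l|<V}(1-|l|/V)e_l(\theta)$ be the Fejér kernel. It satisfies $0\le F_V(\theta)\le\min\{V,\pi^2/(V\theta^2)\}$ on $[-\pi,\pi]$, and $F_V(\theta)\ge cV$ for $|\theta|\le1/V$.

**Example 1.** The extremal densities for Theorem 2 are mixtures of periodic components:
$$f(\theta)=\frac1r\sum_{i=1}^rF_V\big((2V)^i\theta\big).\tag{3}$$
A signed kernel can keep just the nonzero coefficients, of which there are at most $2rV$. A nonnegative kernel with small bias must concentrate on the common near-periods of the components. Its variance then grows exponentially in $r$.

**Example 2.** The extremal unimodal density has ripples at several scales. Put $u_i(t)=F_{2^i}(t)^3\sin t$ and $\gamma_i=2^{J+3i+3}$ for $0\le i\le J$. Define
$$\psi(\theta)=\sum_{i=0}^J2^{i-J}\int_{|\theta|}^\pi u_i(t)(1+\cos\gamma_it)\,dt,\qquad f=1+c_0\Big(\psi-\int\psi\Big),\tag{4}$$
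where $c_0$ is a small absolute constant.

Table 1: Order of $\sup\mathcal G_n(f)$ as $n\to\infty$, for fixed $m\ge1$ and $B\ge2$.

| Class | Largest gain | Extremal density |
|---|---|---|
| $\mathcal F_{2,m}$ | $n^{1/5}$ | $1+\cos\theta$ |
| $\mathcal F_{1,m}$ | $n^{1/3}$ | (4) |
| $R(f)\le B$ | $n(\log\log n/\log n)^2$ | (3) |
| $R(f)<\infty$ | $n$ | (3) |

Gains of order greater than $n^{1/5}$ cannot come from low-pass kernels. Let $0<a\le1$ and $aH\ge1$. Suppose that $|\lambda_k|\ge1/2$ for $|k|\le aH$, and $|\lambda_k|\le1/2$ for $|k|>H$. The additive fourth-order von Mises kernel of Tsuruta and Sagae (2016) has this form for large $\kappa$, with $a$ fixed.

By (1) and Lemma 1, such a kernel has MISE at least $c\,(aH/n+\sum_{|k|>H}w_k^2)$. By (F.2) below, the von Mises kernel with $\kappa=H^2n^{2/5}$ has MISE at most $CHn^{-4/5}+\sum_{|k|>H}w_k^2$. The ratio is therefore at most $Cn^{1/5}/a$ at every density.

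## References

[1] Chang, M.-C., 2002. A polynomial bound in Freiman's theorem. Duke Mathematical Journal 113, 399–419.

[2] Crowston, R., Gutin, G., Jones, M., Kim, E. J. and Ruzsa, I. Z., 2010. Systems of linear equations over $\mathbb F_2$ and problems parameterized above average. Lecture Notes in Computer Science 6139, 164–175.

[3] Di Marzio, M., Panzera, A. and Taylor, C. C., 2011. Kernel density estimation on the torus. Journal of Statistical Planning and Inference 141, 2156–2173.

[4] Eisenbrand, F. and Shmonin, G., 2006. Carathéodory bounds for integer cones. Operations Research Letters 34, 564–568.

[5] Hare, K. E. and Yang, R., 2019. Sidon sets are proportionally Sidon with small Sidon constants. Canadian Mathematical Bulletin 62, 798–809.

[6] Huckemann, S., Kim, K.-R., Munk, A., Rehfeldt, F., Sommerfeld, M., Weickert, J. and Wollnik, C., 2016. The circular SiZer, inferred persistence of shape parameters and application to early stem cell differentiation. Bernoulli 22, 2113–2142.

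[7] Marron, J. S. and Wand, M. P., 1992. Exact mean integrated squared error. The Annals of Statistics 20, 712–736.

[8] Pisier, G., 1983. Arithmetic characterizations of Sidon sets. Bulletin of the American Mathematical Society 8, 87–89.

[9] Pólya, G., 1933. Qualitatives über Wärmeausgleich. Zeitschrift für Angewandte Mathematik und Mechanik 13, 125–128.

[10] Sanders, T., 2010. On a theorem of Shkredov. Online Journal of Analytic Combinatorics 5.

[11] Sanyal, S., 2019. Fourier sparsity and dimension. Theory of Computing 15(11), 1–13.

[12] Shkredov, I. D. and Yekhanin, S., 2011. Sets with large additive energy and symmetric sets. Journal of Combinatorial Theory A 118, 1086–1093.

[13] Terrell, G. R. and Scott, D. W., 1980. On improving convergence rates for nonnegative kernel density estimators. The Annals of Statistics 8, 1160–1163.

[14] Tsuruta, Y., 2026. Wrapped flat-top kernel density estimation with circular data. arXiv:2603.01402.

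[15] Tsuruta, Y. and Sagae, M., 2016. Higher order kernel density estimation on the circle. Discussion Paper No. 30, School of Economics, Kanazawa University.

[16] Watson, G. S. and Leadbetter, M. R., 1963. On the estimation of the probability density, I. The Annals of Mathematical Statistics 34, 480–491.

## Appendix-A

*Proof of Lemma 1.* Each term of $M_n^*$ is at most $\min(w_k^2,1/n)$. If $w_k^2\le7/8$, it is at least $\min(w_k^2,1/n)/16$.

It remains to count the finite set $Z=\{k:w_k^2>7/8\}$, which contains $0$. We have
$$2(1-w_k^2)=\mathrm E|e_k(\Theta_1-\Theta_2)-1|^2 .$$
So $(1-w_k^2)^{1/2}$ is subadditive in $k$, and $w_k^2>1/2$ on $Z+Z$. Since $|Z+Z|\ge2|Z|-1$, at least $|Z|-1$ frequencies satisfy $1/2<w_k^2\le7/8$. Each of them contributes $1$ to $N_n$. Hence the frequencies outside $Z$ supply at least half of $N_n$. ∎

## Appendix-B

*Proof of Lemma 2.* (i) Order the vectors of nonnegative integers by $\sum x_i$, breaking ties lexicographically. Represent each value by the first such vector $x$ that gives it. Then $\sum x_i\le qs$.

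The sublist indexed by $\{i:x_i\ge q\}$ is $q$-dissociated. Otherwise a relation $y$ on it gives two further representations $x\pm y$, and one of them precedes $x$. So at most $d=\lfloor D\rfloor$ coordinates of $x$ are at least $q$. The number of such vectors is at most
$$\binom sd\,q^s\binom{qs+d}{d}\le q^s(7s/D)^{2D}.$$

(ii) Start with $P=\{0\}$. While some $\gamma\in G$ violates the conclusion, replace $P$ by $P\cup(P+\gamma)$. After $s$ steps, $P$ is the set of subset sums of a list of $s$ elements of $G$. For $s\ge D$, part (i) gives
$$(1+\varepsilon)^s\le|P|\le(7s/D)^{2D}.$$
Therefore the process stops with $s\le CD/\varepsilon^2$, and $|P|\le\varepsilon^{-CD}$. If it stops with $s<D$, then $|P|\le2^D$. ∎

*Proof of Lemma 3.* Let $\mathcal R$ be the number of integer vectors $y$, including $0$, with $|y_i|\le4$ and $\sum y_i\gamma_i=0$. Put $\phi(\theta)=\mathrm E\cos\gamma_1\theta$. Then
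$$\mathrm E\mathcal R=\int\Big\{1+2\sum_{l=1}^4\phi(l\theta)\Big\}^s\le\sum_\pm\int\exp\Big\{\pm2s\sum_{l=1}^4\phi(l\theta)\Big\}\le\sum_\pm\int e^{\pm8s\phi}.$$
The last step uses convexity and the invariance of the measure under $\theta\mapsto l\theta$.

For a dissociated set $\Lambda$ and real $a$,
$$\int\exp\Big(a\sum_{\gamma\in\Lambda}\cos\gamma\theta\Big)\le\int\prod_{\gamma\in\Lambda}(\cosh a+\sinh a\,\cos\gamma\theta)=(\cosh a)^{|\Lambda|}\le e^{|\Lambda|a^2/2}.$$
Take $|\Lambda|=400s$ and $a=\pm1/50$. Convexity over the mixture gives $\mathrm E\mathcal R\le2e^{0.08s}$. So $\mathcal R\le4e^{0.08s}$ with probability at least $1/2$.

On this event, the sums over $\{0,\dots,4\}^s$ take at least $5^s/\mathcal R\ge4^se^{0.1s}$ values. If no sublist as in the statement existed, Lemma 2(i) would allow at most $4^s\,1400^{s/100}<4^se^{0.1s}$ values. ∎

## Appendix-C

*Proof of Lemma 4.* Suppose first that $d\le3r+1$. Let $g=\sum_{z\in\Gamma}c_ze_z$, which is real. Define $Q_0=1$ and
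$$Q_j=Q_{j-1}\{1-\mathrm{Re}(\zeta_je_{-\beta_j})\},$$
where $|\zeta_j|=1$ is chosen so that
$$\int gQ_j=\int gQ_{j-1}-\Big|\int gQ_{j-1}e_{-\beta_j}\Big|.$$

Each $Q_j$ is nonnegative and, by dissociation, has integral $1$. Its Fourier coefficients therefore have modulus at most $1$. They vanish outside $\langle\{\beta_1,\dots,\beta_j\}\rangle$. Hence
$$\Big|\int gQ_{j-1}e_{-\beta_j}\Big|\ge w_{\beta_j}-W_\Gamma(\beta_j,\{\beta_1,\dots,\beta_{j-1}\})\ge w_{\beta_j}/2 .$$
Since $f\ge0$ and $Q_d\le2^d$,
$$0\le\int fQ_d\le1-\frac12\sum_jw_{\beta_j}+2^d\tau\le\frac32-\frac12\sum_jw_{\beta_j}.$$
Thus $\sum_j w_{\beta_j}\le3$ and $d\le3r$. A longer list is impossible, as we see by applying this to its first $\lfloor3r\rfloor+1$ terms. ∎

*Proof of Lemma 5.* We may assume that $A=w(S)>0$. Let $X$ take the value $\gamma\in S$ with probability $w_\gamma/A$. For a given $\Delta$, define $Y$ as follows.

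- If $X\notin\mathcal L(\Delta)$, put $Y=X$.
- If $X\in\mathcal L(\Delta)$, put $Y=X$ with probability $1/2$. Otherwise choose $Y$ among the $z$ counted in $W_S(X,\Delta)$, with probability proportional to $w_z$.

For $\gamma\ne z$, the definition of $\mathcal L(\Delta)$ gives
$$\mathrm P(X=\gamma,Y=z)\le w_z/A\le2\,\mathrm P(X=z,Y=z).$$
So $\mathrm P(X=\gamma\mid Y=z)\le2/3$. The conditional Shannon entropy therefore satisfies
$$H(X\mid Y)\ge\mathrm P(X\ne Y)\log\tfrac32\ge\frac{w(\mathcal L(\Delta))}{5A}.$$

Given $Y$, draw $X'$ from the conditional law of $X$, independently of $X$. Then $X'$ has the law of $X$, and $X'-X\in\langle\Delta\rangle+\langle\Delta\rangle$. Also $H(X'\mid X)\ge H(X'\mid X,Y)=H(X\mid Y)$.

Apply these transitions for $\Delta_1,\dots,\Delta_T$ in turn, obtaining a Markov chain $X_0,\dots,X_T$. Since the union of the $\Delta_i$ is $4$-dissociated, $X_T-X_0$ determines every increment. Consequently
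$$\sum_{i=1}^T\frac{w(\mathcal L(\Delta_i))}{5A}\le\sum_{i=1}^TH(X_i\mid X_{i-1})=H(X_T\mid X_0)\le\log N .\qquad∎$$

## Appendix-D

*Proof of Theorem 1.* Put $L=\log N\ge1$. For $t\ge1$, let
$$E(t)=\min\Big\{\sum_{z\in\Gamma\setminus G}w_z^2:\ G\subset\Gamma,\ \dim G\le tL\Big\}.$$
Steps 1–3 prove that, for an absolute constant $C_1>1$,
$$E(C_1t)\le\frac N{t^2}+\frac{C\sqrt{NE(t)}}t,\qquad1\le t\le r.\tag{D.1}$$

**Step 1. Removing dissociated sets.** This is a fractional form of a decomposition of Bourgain; see Sanders (2010).

Let $G$ attain $E(t)$, and put $S=\Gamma\setminus G$. Then $w(S)\le\sqrt{NE(t)}$. Let $s=\lceil20000\,tL\rceil$.

Start with the function $w_z^2$ on $\{z\in S:w_z\ge1/t\}$. While its support contains a dissociated set of size $400s$, subtract the largest multiple of that set's indicator that keeps the function nonnegative. The support shrinks each time, so the process stops.

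Let $G_1$ be the final support. Let $\mu\le w^2$ be the sum of the subtracted functions, and $|\mu|$ its total mass. Then
$$\dim(G\cup G_1)\le tL+400s\le C_1tL,\qquad\sum_{z\in S\setminus G_1}w_z^2\le\frac N{t^2}+|\mu| .$$
For (D.1) it suffices to prove $|\mu|\le Cw(S)/t$. Assume $\mu\ne0$, so that $400s\le N$.

**Step 2. Sampling.** Draw $\gamma_1,\dots,\gamma_s$ independently from $\mu/|\mu|$. For nonempty $I\subset\{1,\dots,s\}$, put $\Delta_I=\{\gamma_i:i\in I\}$ and
$$\Sigma_I=\sum_{i\notin I}\frac{\mathbf 1\{\gamma_i\in\mathcal L(\Delta_I)\}}{w_{\gamma_i}},$$
where $\mathcal L$ is as in Lemma 5.

Given $(\gamma_i)_{i\in I}$, the summands are independent and lie in $[0,t]$. Each has mean at most $w(\mathcal L(\Delta_I))/|\mu|$, because $\mu\le w^2$. A variable $\xi\in[0,t]$ satisfies $\mathrm Ee^{\xi/t}\le e^{2\mathrm E\xi/t}$. Hence
$$\Sigma_I\le\frac{2s\,w(\mathcal L(\Delta_I))}{|\mu|}+|I|\,tL\tag{D.2}$$
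fails with probability at most $N^{-|I|}$. The sum of these probabilities over all $I$ is at most $\sum_{j\ge1}(s/N)^j\le1/399$.

By Lemma 3, we can fix a sample for which (D.2) holds for every $I$, and which contains a $4$-dissociated set $\Lambda$ with $|\Lambda|>s/200$.

**Step 3. Forming blocks.** We claim that every $\Lambda'\subset\Lambda$ with $|\Lambda'|\ge s/400$ contains a nonempty set $\Delta$ such that
$$w(\mathcal L(\Delta))\ge|\Delta|\,|\mu|/9600.\tag{D.3}$$

Start from $\Delta^0=\emptyset$. Among the $\gamma\in\Lambda'\setminus\Delta^j$ with $W_\Gamma(\gamma,\Delta^j)<w_\gamma/2$, choose one of largest weight $w_\gamma$. Call that weight $\rho_{j+1}$, and add the element to form $\Delta^{j+1}$. Stop at $\Delta^d$ when no choice remains, and put $\rho_{d+1}=0$.

The $\rho_j$ are nonincreasing, because $W_\Gamma(\gamma,\Delta)$ increases with $\Delta$. Also $\rho_1$ is the largest weight in $\Lambda'$. Lemma 4, with $t$ in place of $r$, gives $d\le3t$ and
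$$\sum_{j=1}^dj(\rho_j-\rho_{j+1})=\sum_{j=1}^d\rho_j\le3.\tag{D.4}$$

Let $U=\Lambda'\cap(G+\langle\Delta^d\rangle)$ and $u=|U|$. The $2^u$ subset sums of $U$ are distinct. Each is a subset sum of a fixed list of $u$ elements of $G$, plus one of at most $(2u+1)^d\le N^{3t}$ integers. If $u\ge tL$, Lemma 2(i) gives
$$2^u\le\{7u/(tL)\}^{2tL}e^{3tL}.$$
So in all cases $u\le20tL$. Thus $\Lambda''=\Lambda'\setminus(\Delta^d\cup U)$ has at least $s/400-23tL\ge s/800$ elements.

Let $\gamma\in\Lambda''$ and $1\le j\le d$. Since $\gamma\notin U$, we have $W_S(\gamma,\Delta^j)=W_\Gamma(\gamma,\Delta^j)$. By the selection rule, $w_\gamma>\rho_{j+1}$ therefore implies $\gamma\in\mathcal L(\Delta^j)$. Telescoping gives
$$w_\gamma\le\sum_{j=1}^d(\rho_j-\rho_{j+1})\,\mathbf 1\{\gamma\in\mathcal L(\Delta^j)\}.$$
Divide by $w_\gamma$ and sum over $\Lambda''$. Then (D.2) and (D.4) yield
$$\frac s{800}\le3\Big\{2s\max_{1\le j\le d}\frac{w(\mathcal L(\Delta^j))}{j|\mu|}+tL\Big\}.$$
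Since $3tL\le s/1600$, some $\Delta^j$ satisfies (D.3).

Now remove such sets from $\Lambda$ one at a time, until fewer than $s/400$ elements remain. The removed sets are disjoint, and their total size exceeds $s/400$. By Lemma 5,
$$\frac s{400}\cdot\frac{|\mu|}{9600}\le5\,w(S)L .$$
Hence $|\mu|\le Cw(S)/t$, which proves (D.1).

**Step 4. The kernel.** Put $x(t)=t^2E(t)/N$. Since $E(t)\le N$, we have $x(t)\le C_1^2$ on $[1,C_1]$. By (D.1), $x(C_1t)\le C(1+\sqrt{x(t)})$. Induction gives
$$E(t)\le CN/t^2,\qquad1\le t\le r.$$

For $0\le i\le J=\lfloor\log_2r\rfloor$, let $G^i$ attain $E(2^{-i}r)$. Apply Lemma 2(ii) to $G^i$ with $\varepsilon_i=4^{-i-1}$, obtaining $P_i$. Let $p$ be the convolution of the uniform distributions on $P_0,\dots,P_J$, and put
$$K=\Big|\sum_z\sqrt{p(z)}\,e_z\Big|^2 .$$
This is a symmetric nonnegative kernel. By the Cauchy–Schwarz inequality,
$$K\le\prod_i|P_i|\le\exp\Big\{C\sum_i(i+1)2^{-i}rL\Big\}\le N^{Cr}.$$

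Its coefficients are $\lambda_\gamma=\sum_z\sqrt{p(z)p(z+\gamma)}\in[0,1]$. So $1-\lambda_\gamma$ is at most the total variation distance between $p$ and its shift by $\gamma$. Convolution does not increase this distance. Therefore $1-\lambda_\gamma\le\varepsilon_i$ for $\gamma\in G^i$.

Assign each $\gamma\in\Gamma$ to the largest $i$ with $\gamma\in G^i$, if there is one. The frequencies assigned to $i<J$ lie outside $G^{i+1}$, so their energy $\sum w_\gamma^2$ is at most $C4^{i+1}N/r^2$. The same bound holds for $i=J$, because the energy of $\Gamma$ is at most $N$. The unassigned frequencies lie outside $G^0$. Hence
$$\|K*f-f\|^2\le\frac{CN}{r^2}\Big(1+\sum_{i\ge0}4^{i+1}\varepsilon_i^2\Big)+\tau^2\le\frac{CN}{r^2}+\tau^2 .\qquad∎$$

## Appendix-E

*Proof of Theorem 2.* Put $x=B\log n>2$ and $\ell=\log n/\log x$.

**Upper bound.** Write $N=N_n(f)$. The kernel $K=1$ gives
$$M_n^+(f)\le\sum_{k\ne0}w_k^2\le\min(N,B).$$
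By Lemma 1, this proves $\mathcal G_n\le32n$. It remains to prove $\mathcal G_n\le Cn/\ell^2$.

If $N<1$, then $\sum_{k\ne0}w_k^2=N/n$, and so $\mathcal G_n\le32$. If $N\ge B\log^2n$, then $\mathcal G_n\le32n/\log^2n$. Both bounds suffice, since $\ell\le C\log n$.

Now let $1\le N<B\log^2n$, so that $N+2\le x^4$. Put $r=\eta\ell$ for a small absolute constant $\eta$. If $r<1$, the bound $32n$ suffices.

Otherwise take $\Gamma=\{k:w_k^2\ge1/n\}$. Then $|\Gamma|\le N+2$ and $\tau^2\le N/n$. Since $x^r=n^\eta$,
$$2^{6r+4}\tau^2\le x^{14r}/n\le1$$
for $\eta\le1/14$. So (2) holds with $N+2$ in place of $N$. For small $\eta$, the kernel of Theorem 1 satisfies $R(K)\le x^{4Cr}\le n^{1/2}$. By (1),
$$M_n^+(f)\le CN/r^2+N/n+n^{-1/2}\le CN/\ell^2 .$$
Lemma 1 completes the upper bound.

**Lower bound.** In (3), take $r=\lceil2048\max(1,\ell)\rceil$ and $V=\lfloor(B-1)r\rfloor$. Then $V\ge Br/4$. Hence $V\ge1024$ and $V\ge x/\log x\ge\sqrt x$.

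The equation $\sum l_i(2V)^i=0$ has no nonzero solution with all $|l_i|<V$. It follows that
$$R(f)\le1+V/r\le B,\qquad w_k\le1/r\ \ (k\ne0),\qquad M_n^*(f)\le2rV/n .$$
It also follows that any product of distinct components $F_V((2V)^i\theta)$ has integral $1$.

Let $K\ge0$ have $b=\|K*f-f\|$ with $b^2\le V/(32r)$. Since $f(0)=V=\max f$,
$$\int K\,(V-f)=\sum_kc_k(1-\mathrm{Re}\,\lambda_k)\le\sqrt{2rV}\,b\le V/4 .$$
So $K$ gives mass at least $1/2$ to the set $\{f\ge V/2\}$.

On this set, at least $r/3$ of the components are at least $V/4$. Apply Markov's inequality to their product, and sum over the possible index sets. The measure of the set is then at most
$$2^r(4/V)^{r/3}=(32/V)^{r/3}\le V^{-r/6}.$$
By the Cauchy–Schwarz inequality,
$$R(K)\ge\tfrac14V^{r/6}\ge\tfrac14V\,x^{r/24}\ge2nV.$$
The variance term of (1) is then at least $3(2nV-1)/(4n)\ge V$.

Thus every nonnegative kernel has MISE at least $V/(32r)$, and $\mathcal G_n(f)\ge n/(64r^2)$. Taking $B=n$ gives the lower bound without restriction. ∎

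## Appendix-F

*Proof of Theorem 3.* We use one classical fact (Pólya, 1933; see also Huckemann et al., 2016). Convolving a continuous function with a wrapped normal density does not increase its number of sign changes around the circle.

**Upper bound.** Write $N=N_n(f)$. If $N<1$, take $\kappa=0$ and argue as in Appendix-E. Otherwise let $\Gamma=\{l\ne0:w_l^2\ge1/n\}$. Then $|\Gamma|\le N$, and the other nonzero frequencies have energy at most $N/n$.

Fix $k\ge1$. Let $g$ have Fourier coefficients $g_l=c_le^{-l^2/k^2}$, and put $v=\int|g^{(\nu)}|$. By the fact above, $g^{(\nu-1)}$ is monotone on each of at most $2m$ arcs covering the circle. Hence
$$v\le m\sum_{l\ne0}|l|^{\nu-1}|g_l| .$$
Since $|g_l|\le\min(1,v|l|^{-\nu})$, each term is at most $v^{1-1/\nu}$. Use this on $\Gamma$, and the Cauchy–Schwarz inequality elsewhere, to get
$$v\le mNv^{1-1/\nu}+Cm\,k^{\nu-1/2}\sqrt{N/n}.$$
So $v\le(2mN)^\nu+Cmk^{\nu-1/2}\sqrt{N/n}$. As $w_k\le ev/k^\nu$, we obtain
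$$w_k^2\le C\Big\{\Big(\frac{mN}k\Big)^{2\nu}+\frac{m^2N}{nk}\Big\}.\tag{F.1}$$

For $\kappa=h^{-2}\ge1$, the von Mises kernel has $\lambda_k=I_k(\kappa)/I_0(\kappa)\in[0,1]$. Comparison of $1-\cos\theta$ with $\theta^2$ gives
$$1-\lambda_k\le\min(1,Ck^2h^2),\qquad R(K_\kappa)\le C/h.\tag{F.2}$$
Apply (F.1) and (F.2) on $\Gamma$, recalling that $\nu\le2$. Then
$$\mathrm{MISE}_n(f,K_\kappa)\le CN\Big\{(mNh)^{2\nu}+\frac{m^2Nh}n\Big\}+\frac Nn+\frac C{nh}.$$
Put $\delta=(m/n)^{1/(2\nu+1)}\le1$ and $h=\delta/(mN)\le1$. Every term is at most $CN\delta^{2\nu}$, and Lemma 1 gives the upper bound.

**Lower bounds.** In both examples below, $w_k\le1/2$ for $k\ne0$. Suppose that $K\ge0$ gives mass at least $1/2$ to $\{|\theta|\le\pi/H\}$, where $H\ge8$. Then $R(K)\ge H/4$, and (1) gives
$$\mathrm{MISE}_n(f,K)\ge cH/n.\tag{F.3}$$
Write $b=\|K*f-f\|$, and let $\eta$ be a small absolute constant.

*The case $\nu=2$.* Take $f=1+\cos\theta$, so that $M_n^*\le2/n$. We have $\int K(1-\cos\theta)\le\sqrt2\,b$. If $b\le\eta n^{-2/5}$, Markov's inequality gives (F.3) with $H=8n^{1/5}$. Whether or not this bound on $b$ holds, the MISE is at least $cn^{-4/5}$. So $\mathcal G_n(f)\ge cn^{1/5}$.

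*The case $\nu=1$.* Choose $J\ge0$ with $2^{9J}\le n<2^{9J+9}$, and take $f$ from (4). Each $u_i$ is an odd trigonometric polynomial of degree less than $3\cdot2^i$, and it is nonnegative on $[0,\pi]$. The bounds on $F_V$ give
$$\int_0^\pi t\,u_i(t)\,dt\le C,\qquad\int_0^\pi u_i(t)\sin t\,dt\ge c,\qquad R(u_i)\ge c\,8^i .$$
Thus $\psi$ is a nonnegative even trigonometric polynomial, nonincreasing on $[0,\pi]$, with $\int\psi\le C$. For small $c_0$ we have $f\ge1/2$ and $f\in\mathcal F_{1,1}$. Integration by parts, keeping only the term $i=J$, gives $w_1\ge c$.

The positive frequencies of $f$ lie in $[1,3\cdot2^J]$ and in the bands $[\gamma_i-3\cdot2^i,\gamma_i+3\cdot2^i]$. These intervals are disjoint and contain at most $C2^J$ integers in total. So $M_n^*\le C2^J/n$.

The part of $f'$ in the $i$th band and its reflection is $-c_02^{i-J}u_i(\theta)\cos\gamma_i\theta$. The energy of $f$ in that band is therefore at least
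$$c\,4^{i-J}8^i/\gamma_i^2\ge c\,2^{-4J-i}.$$

Suppose that $K\ge0$ and $b\le\eta2^{-5J/2}$. Then $|1-\lambda_1|\le C\eta2^{-5J/2}$. Moreover, the $i$th band contains a frequency $k_i$ with $|1-\lambda_{k_i}|\le C\eta2^{(i-J)/2}$. Hence the nonnegative function
$$\Phi(\theta)=4^J(1-\cos\theta)+\sum_{i=0}^J(1-\cos k_i\theta)$$
satisfies $\int K\Phi\le C\eta$. For small $\eta$, the kernel gives mass at least $1/2$ to $\{\Phi\le1/512\}$.

Let $\theta$ belong to this set. We use the inequality $1-\cos y\ge2y^2/\pi^2$, valid for $|y|\le\pi$. It first gives $|\theta|\le\pi2^{-J}/32$, so $k_0|\theta|\le\pi$. If $k_i|\theta|\le\pi$, it gives $k_i|\theta|\le\pi/32$. Since $k_{i+1}\le32k_i$, this implies $k_{i+1}|\theta|\le\pi$. By induction, $|\theta|\le\pi/(32k_J)$.

Now $k_J\ge2^{4J}$, so (F.3) gives a MISE of at least $c2^{4J}/n\ge c2^{-5J}$. A bound of the same order holds trivially when $b>\eta2^{-5J/2}$. Therefore
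$$\mathcal G_n(f)\ge c\,n\,2^{-6J}\ge c\,n^{1/3}.\qquad∎$$
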